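# PAC-Bayesian Meta-Learning with Data-Dependent Priors: Sharp Bounds without Independent Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

PAC-Bayesian bounds for meta-learning allow the prior of a task to depend on that task's sample. Liu et al. [2024] charge about $2m\epsilon^2$ nats for an $\epsilon$-differentially private prior built from $m$ independent observations. We remove the independence assumption. We require only a Hölder inequality with exponent $T$, which covers mixing processes, graph-dependent data, and Gaussian signals that do not mix at all. Privacy alone is then insufficient: already at $T=2$, a private prior can cost $\Omega(m\epsilon)$. Priors built from noisy gradient steps and local-entropy draws behave much better. With any number of adaptive steps, they cost $T\mathcal E$, where the energy $\mathcal E$ is the analogue of $m\epsilon^2$. This price is optimal within a factor of five. The proof rests on an information inequality that holds for every joint law of the sample and is preserved under adaptive composition.

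## 1 Introduction

A meta-learner studies several related tasks in order to choose the prior from which it will learn the next one [Baxter, 2000]. PAC-Bayesian bounds certify this choice, and they are small only when the posteriors stay near their priors. Liu et al. [2024] therefore let each prior adapt to its own task through a differentially private (DP) mechanism, and expressed the resulting bound through local entropy.

Their theorem has two limitations. (1) It needs independent observations within each task, although several of their benchmarks are time series. Independence is what lowers the price of privacy from $m\epsilon$ to $m\epsilon^2$. A price of $m\epsilon$ cancels the benefit, because an averaged private prior lies within a factor $e^{m\epsilon}$ of a data-free one. (2) In practice, priors come from finitely many steps of stochastic gradient Langevin dynamics (SGLD). The usual step-by-step accounting also uses independence, and for an arbitrary sample it loses a factor of $m$. *Can a prior trained on dependent observations cost as little as one trained on an independent sample of the same effective size?*

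We show that it can, provided that training reads the data through sums over observations. Such a procedure cannot learn much about the whole sample without learning about its individual observations. Weak dependence bounds the latter in terms of the former, and together these facts bound both.

**Contributions.**

- We prove an information inequality for adaptive sequences of Gaussian and local-entropy steps, valid under arbitrary dependence (Section 3.2).
- We extend the main theorem of Liu et al. [2024] and its local-entropy corollary to dependent samples. For independent samples, our theorem is at least as tight as theirs term by term (Sections 3.2 and 3.3).
- We apply the bound to SGLD priors without assuming convergence (Section 4).
- We show that the price is optimal up to a constant, and that privacy alone cannot deliver it (Section 5).

### 1.1 Related Work

**PAC-Bayesian meta-learning** was developed by Pentina and Lampert [2014], Amit and Meir [2018] and Rothfuss et al. [2021]. Fast rates appear in Guan and Lu [2022], Riou et al. [2023] and Zakerinia and Lampert [2025]. Dependence has been treated through graph colourings [Ralaivola et al., 2010; Guan and Lu, 2022] and for linear dynamical systems [Huang and Michailidis, 2026]. These bounds do not price a prior fitted to the sample on which it is used.

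**Data-dependent priors** include the localized priors of Catoni [2007], the private priors of Dziugaite and Roy [2018a; 2018b], and the DP-SGD priors of Lampert et al. [2026]. For independent data, gradient-norm bounds for SGLD are well established [Negrea et al., 2019; Li et al., 2020]. Harel et al. [2025] bound the divergence of a Langevin iterate for each fixed sample. This tolerates dependence, but gives a price of order $m\epsilon$.

**Adaptivity under dependence** is the closest line of work. Kontorovich et al. [2022] show that privacy generalizes when each observation is nearly independent of all the others. For uniformly mixing chains, the bounded-difference inequality of Paulin [2015] supports the usual privacy argument. Our condition gives neither property. Bassily and Freund [2016] assume only that queries concentrate, but lose the quadratic number of adaptive queries available under independence. Rapoport et al. [2025] show that this loss is inherent in that model for a natural class of algorithms. To our knowledge, it was not known that a Hölder condition restores the quadratic scaling.

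## 2 Preliminaries: PAC-Bayesian Framework

**Background.** All spaces are standard Borel, and the loss $\ell$ takes values in $[0,1]$. A task is a law $\mathbb P$ for $S=(z_1,\dots,z_m)$ whose coordinates share a marginal $\mathcal D$. The risk and empirical risk of a posterior $Q$ are $\mathcal L(Q,\mathcal D)$ and $\widehat{\mathcal L}(Q,S)$. The $n$ training tasks are drawn independently from an environment $\mathcal T$.

A meta-parameter $\nu$ selects a randomized mechanism that maps $S$ to a transcript $Y$. The prior $P$ is a function of $(\nu,Y)$, and an arbitrary base learner returns $Q(S,P)$. The fixed hyper-prior $\mathcal P$ and the hyper-posterior $\mathcal Q$ are laws of $\nu$. Write $P_i,Q_i$ for the prior and posterior on task $i$, computed with that task's own random seed. The transfer error and its empirical version are

$$\mathcal L(\mathcal Q,\mathcal T)=\mathbb E_{\nu\sim\mathcal Q}\,\mathbb E\,\mathcal L(Q(S,P),\mathcal D),\qquad \widehat{\mathcal L}(\mathcal Q,S_{1:n})=\frac1n\sum_{i=1}^n\mathbb E_{\mathcal Q}\widehat{\mathcal L}(Q_i,S_i),$$

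where the inner expectation covers a new task, its sample and its seed.

**PAC-Bayesian bounds.** Fix $\delta\in(0,1)$ and $\lambda_e,\lambda_t\in(0,2)$. Put $\lambda=(1-\lambda_e/2)(1-\lambda_t/2)$ and $\alpha=\lambda_e(1-\lambda_e/2)$. We quote the following result only for comparison.

**Theorem 1** ([Liu et al., 2024, Theorem 3]). *If samples are i.i.d. within tasks and the priors are $\epsilon$-DP, then with probability at least $1-\delta$, for all $\mathcal Q$,*

$$\mathcal L(\mathcal Q,\mathcal T)\le\frac{\widehat{\mathcal L}(\mathcal Q,S_{1:n})}{\lambda}+\frac{\mathrm{KL}(\mathcal Q\|\mathcal P)+\ln\frac2\delta}{n\alpha}+\frac1n\sum_{i=1}^n\frac{\mathrm{KL}(\mathcal Q\|\mathcal P)+\mathbb E_{\mathcal Q}\mathrm{KL}(Q_i\|P_i)+C_0}{\lambda m\lambda_t},$$

*where $C_0=\ln(2\sqrt m)+2\max\{\ln(3/\delta),m\epsilon^2\}$.*

## 3 PAC-Bayesian Bounds for Dependent Samples

We describe the admissible tasks, then state the general bound and its local-entropy form. Proofs are in Appendix A.

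### 3.1 A General Dependence Condition

**Definition 2.** Let $T\ge1$ and $0\le\zeta<1$. A task is *$(T,\zeta)$-Hölder* if there is $\omega:\mathcal Z^m\to[0,1]$ with $\mathbb E\,\omega(S)\ge1-\zeta$ such that, for all measurable $f_j\ge0$,

$$\mathbb E\Big[\omega(S)\prod_{j=1}^m f_j(z_j)\Big]\le\prod_{j=1}^m\big(\mathbb E_{\mathcal D}f_j^T\big)^{1/T}.\tag{1}$$

Independent samples are $(1,0)$-Hölder, and every sample is $(m,0)$-Hölder. Thus $m/T$ acts as an effective sample size. The following classes satisfy (1).

1. **Colourable samples.** If the observations split into $T$ groups, each i.i.d., the task is $(T,0)$-Hölder. Dependence between groups is unrestricted.
2. **Mixing sequences.** A stationary sequence with $\beta$-mixing coefficients $b(\cdot)$ is $(T,m\,b(T))$-Hölder for integers $T$ with $m\,b(T)<1$.
3. **Hypercontractive chains.** A stationary Markov chain whose kernel contracts $L^r(\mathcal D)$ into $L^s(\mathcal D)$, with $1\le r<s$, is $(T,0)$-Hölder for $1/T=1/r-1/s$.
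4. **Gaussian signals.** Let $z_j=\phi(g_j)$, where the $g_j$ are standard Gaussian vectors that are jointly Gaussian with covariance at most $TI$. Then (1) holds with $\omega=1$ [Chen et al., 2015, Theorem 1].

The last class includes band-limited signals, whose past determines their future.

### 3.2 Meta-Learning Bounds with Data-Dependent Priors

**Definition 3.** An *additive mechanism* produces $Y=(y_0,\dots,y_K)$, where $y_0$ is independent of $S$. Each later step has one of two forms, and its parameters may depend arbitrarily on the earlier outputs.

- A *Gaussian step* releases $y=\sum_j q_j(z_j)+\xi$, where the $q_j$ are vector-valued and $\xi\sim\mathcal N(0,I)$ is fresh. Its energy is $e=\frac12\sum_j\|q_j(z_j)\|^2$.
- A *local-entropy step* takes a law $\pi$, a kernel $P_v$, a number $\tau>0$ and functions $0\le f_j\le\eta$. Set
$$H_S(w)=\sum_jf_j(w,z_j),\qquad F_S(v)=\ln\int e^{-H_S}\,dP_v.$$
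It draws $v$ with law proportional to $e^{\tau F_S}\pi$, draws $w$ with law proportional to $e^{-H_S}P_v$, and releases $y=(v,w)$. Its energy is $e=\frac12m\eta^2\max\{1,\tau\}^2$.

The mechanism has *energy at most $\mathcal E$* under a given law of $S$ if $\mathbb E\sum_ke_k\le\mathcal E<\infty$.

Taking $P_v=\delta_v$ and $\tau=1$ gives the exponential mechanism for an empirical sum.

**Theorem 4** (Information inequality). *For every joint law of $S$ and every additive mechanism of energy at most $\mathcal E$,*

$$I(S;Y)^2\le\mathcal E\sum_{j=1}^mI(z_j;Y).\tag{2}$$

*In particular, $I(S;Y)\le T\mathcal E$ on every $(T,0)$-Hölder task.*

**Remark.** *Conditioning on earlier outputs can destroy (1). We therefore prove (2) for every input law, compose it, and use (1) only once, at the end. One consequence is that Gaussian noise answers $k$ adaptive $[0,1]$-valued statistical queries on a $(T,0)$-Hölder sample, each with mean squared error at most $2T\sqrt k/m$.*

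Our main result follows.

**Theorem 5** (Meta-learning bound without independence). *Suppose that one of the following holds for every $\nu$ and almost every task.*

*(a) The task is $(T,\zeta)$-Hölder and the mechanism is additive with energy at most $\mathcal E$. Set $C=T\mathcal E$.*

*(b) The sample is i.i.d. and the mechanism is $\epsilon$-DP. Set $T=1$, $\zeta=0$ and $C=m\epsilon^2/8$.*

*Let $\beta=m\lambda_t/T$. With probability at least $1-\delta$ over the tasks, samples and seeds, for all $\mathcal Q$,*

$$\mathcal L(\mathcal Q,\mathcal T)\le\frac{\widehat{\mathcal L}(\mathcal Q,S_{1:n})}{\lambda}+\frac{\mathrm{KL}(\mathcal Q\|\mathcal P)+\ln\frac1\delta}{n\alpha}+\frac1n\sum_{i=1}^n\frac{\mathbb E_{\mathcal Q}\mathrm{KL}(Q_i\|P_i)+C+\frac32}{\lambda\beta}+\zeta.\tag{3}$$

**Remark.** *Case (b) implies Theorem 1. It follows from known arguments, in particular the device of applying an environment-level bound to a task-level bound [Maurer, 2005; Riou et al., 2023]. The new result is case (a).*

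**Remark.** *Case (a) also tolerates non-private decisions, such as choosing a step size from the data. If arbitrary messages with $M_1,M_2,\dots$ possible values are interleaved with the steps, (3) holds with $C=T\mathcal E+2\sum_l\ln M_l$. General approximately private mechanisms lack this robustness even on independent data, since a short message followed by a private step can reveal the whole sample [Rogers et al., 2016].*

### 3.3 Meta-Learning Bounds from Local Entropy

Write $F_\beta(P,S)=\ln\int e^{-\beta\widehat{\mathcal L}(w,S)}P(dw)$. For $P_v=\mathcal N(v,\sigma^2I)$, this is the local entropy of Chaudhari et al. [2017], up to an additive constant. The Gibbs posterior is $Q^\star\propto e^{-\beta\widehat{\mathcal L}}P$. Define

$$\mathcal B_C(\mathcal Q)=\frac1n\sum_{i=1}^n\frac{\mathbb E_{\mathcal Q}[-F_\beta(P_i,S_i)]+C+\frac32}{\lambda\beta}+\frac{\mathrm{KL}(\mathcal Q\|\mathcal P)+\ln\frac1\delta}{n\alpha}+\zeta.$$

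**Corollary 6.** *Let the tasks be $(T,\zeta)$-Hölder, and let the base learner be $Q^\star$ with $\beta=m\lambda_t/T$. Each statement holds with probability at least $1-\delta$, for all $\mathcal Q$.*

*(i) For additive mechanisms of energy at most $\mathcal E$, we have $\mathcal L(\mathcal Q,\mathcal T)\le\mathcal B_{T\mathcal E}(\mathcal Q)$.*

*(ii) Suppose the prior is $P_v$, where $v$ has law proportional to $e^{\tau F_\beta(P_v,S)}\pi_\nu(dv)$ and $\pi_\nu$ is data-free. If $\tau'=\tau/(1-\lambda_t/2)\in(0,1)$, then*

$$\mathcal L(\mathcal Q,\mathcal T)\le\frac{\mathcal B_0(\mathcal Q)+\zeta}{1-\tau'}.$$

**Remark.** *A draw proportional to $e^{\tau F_{\beta'}}\pi_\nu$ is $\epsilon$-DP with $\epsilon=2\tau\beta'/m$ [Dziugaite and Roy, 2018a]. For $\tau\ge1$, part (i) prices it at $Tm\epsilon^2/8$. Part (ii) handles small $\tau$ by adapting the localization argument of Catoni [2007].*

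## 4 Application to an SGLD Algorithm

The following prior construction is the Entropy-SGLD scheme of Dziugaite and Roy [2018a], started from a meta-learned centre.

1. Draw $v\sim\pi_\nu$ and a schedule of minibatches $B_1,\dots,B_K$ of size $b$. Set $w=v$.
2. For $k=1,\dots,K$, with fixed step sizes $s_k$, update
$$w\leftarrow w-s_k\Big(\frac{\beta'}{b}\sum_{j\in B_k}\nabla\ell(w,z_j)+\frac{w-v}{\sigma^2}\Big)+\sqrt{2s_k}\,\xi_k.$$
Between steps, update $v$ by any rule based on the past iterates and independent noise.
3. Return $P_v$.

Each inner update is a function of the past and of a Gaussian step with

$$q_j=-\sqrt{s_k/2}\,\frac{\beta'}{b}\nabla\ell(w,\cdot)\,\mathbf 1\{j\in B_k\}.$$

If gradients have norm at most $G_0$, or are clipped to that norm, Theorem 5 and Corollary 6(i) apply with

$$C=\frac{T\beta'^2G_0^2}{4b}\sum_{k=1}^Ks_k.$$

No convexity, smoothness or convergence is required. A differentiable surrogate may replace $\ell$ in the updates.

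## 5 Lower Bounds

**Setup.** Take an environment with a single task, with $\zeta=0$ and $\mathcal Q=\mathcal P$ a point mass. The mechanism outputs a hypothesis $h$, and $Q=P=\delta_h$, so all divergences vanish. Call $C^*$ *valid* if (3) holds with $C^*$ in place of $C+\frac32$, for $\delta=\frac12$ and all $n,\lambda_e,\lambda_t$.

**Results.** Both the restriction on the mechanism and the size of the price are needed.

**Theorem 7.**

*(i) Let $4\mid m$ and $0<\epsilon\le1$. There are a stationary Gaussian $(2,0)$-Hölder task and an $\epsilon$-DP mechanism with*

$$\mathbb E\mathcal L(h,\mathcal D)\ge\epsilon/34,\qquad\mathbb E\widehat{\mathcal L}(h,S)\le e^{-m\epsilon/16}.$$

*If $e^{-m\epsilon/16}\le\epsilon/68$, every valid $C^*$ is at least $m\epsilon/544$.*

*(ii) Let $T$ be an integer dividing $m$, and let $0<\mathcal E\le m/(2T^2)$. There are a $(T,0)$-Hölder task and a single Gaussian step of energy $\mathcal E$ for which every valid $C^*$ is at least $T\mathcal E/5$. Moreover, $I(S;Y)$ can be made arbitrarily close to $T\mathcal E$.*

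**Remark.** *Take $T=2$ and $\epsilon=m^{-1/2}$, the privacy level suggested by Liu et al. [2024]. A general private prior can cost $\Omega(\sqrt m)$ nats, whereas an equally private local-entropy prior with $\tau\ge1$ has $C=1/4$. Part (ii) covers the whole useful range of energies, since (3) exceeds one when $\mathcal E>m/(2T^2)$.*

## 6 Conclusion

For priors trained through empirical sums, independence can be replaced by a Hölder inequality. The sample size becomes $m/T$ and the price of the prior becomes $T\mathcal E$. This price is optimal up to a constant, and it does not follow from differential privacy. Our bounds assume a bounded loss and known values of $T$ and $\zeta$. We do not know whether a spectral gap alone gives the same price.

## A Proofs

We use three standard facts.

- **Donsker–Varadhan (DV).** $\mathrm{KL}(\mu\|\mu')=\sup_\phi\{\mathbb E_\mu\phi-\ln\mathbb E_{\mu'}e^\phi\}$, over bounded $\phi$.
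- **Reference laws.** $I(S;W)\le\mathbb E\,\mathrm{KL}(\mathrm{Law}(W|S)\|\mu)$ for every fixed law $\mu$. The same holds conditionally.
- **Lower tails.** For $X\in[0,1]$ and $t>0$, the inequality $e^{-tX}\le1-tX+t^2X/2$ gives

$$-\ln\mathbb Ee^{-tX}\ge t(1-t/2)\,\mathbb EX.\tag{4}$$

### A.1 The Hölder Condition

**The examples.** Example 1 is Hölder's inequality across the $T$ groups.

For Example 2, group the indices by residue modulo $T$. The law $\mathbb P_r$ of a group of size $m_r$ is within total variation $m_rb(T)$ of $\mathcal D^{m_r}$ [Yu, 1994]. Let $\omega_r$ be the density of $\mathbb P_r\wedge\mathcal D^{m_r}$ with respect to $\mathbb P_r$, and let $\omega=\min_r\omega_r$. Then $\mathbb E\omega\ge1-m\,b(T)$. Since $\omega\le\prod_r\omega_r^{1/T}$, Hölder's inequality gives (1).

For Example 3, multiplication by $f_j$ maps $L^s$ to $L^r$ with norm at most $\|f_j\|_T$. Alternating this bound with the contraction of the kernel gives (1).

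**Entropy form.** Put $p=\mathbb E\omega(S)$, $c=\ln(1/p)$ and $\mathbb P'=\omega\mathbb P/p$. We use the duality of Carlen and Cordero-Erausquin [2009]. For any law $\mu$ on $\mathcal Z^m$ with marginals $\mu_j$, and any bounded $\phi_j$, DV and (1) give

$$\frac1T\sum_j\big(\mathbb E_{\mu_j}\phi_j-\ln\mathbb E_{\mathcal D}e^{\phi_j}\big)\le\mathrm{KL}(\mu\|\mathbb P')+c.$$

Take suprema over the $\phi_j$, choose $\mu=\mathrm{Law}(S|W)$, and average. Whenever $S\sim\mathbb P'$ and $W$ is jointly distributed with $S$, we obtain

$$\sum_jI(z_j;W)\le\sum_j\mathbb E\,\mathrm{KL}(\mathrm{Law}(z_j|W)\|\mathcal D)\le T\big(I(S;W)+c\big).\tag{5}$$

### A.2 Proof of Theorem 4

We first show that one step with fixed parameters and $\mathbb Ee<\infty$ satisfies, under any law of $S$,

$$I(S;y)\le\Big(\mathbb Ee\cdot\sum_jI(z_j;y)\Big)^{1/2}.\tag{6}$$

**Gaussian step.** Let $X=\sum_jq_j(z_j)$, which has finite second moment, and let $y_t=\sqrt tX+\xi$. The I-MMSE identity of Guo et al. [2005] states that

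$$I(S;y)=I(X;y_1)=\frac12\int_0^1\mathbb E\big\|X-\mathbb E[X|y_t]\big\|^2dt<\infty.$$

The same identity holds conditionally on $z_j$. Define $\Delta_{j,t}=\mathbb E[X|y_t,z_j]-\mathbb E[X|y_t]$. Subtracting the two identities and using orthogonality gives

$$I(z_j;y)=I(S;y)-I(S;y|z_j)=\frac12\int_0^1\mathbb E\|\Delta_{j,t}\|^2dt.$$

Because $X$ is a sum of functions of single observations,

$$\mathbb E\big\|X-\mathbb E[X|y_t]\big\|^2=\sum_j\mathbb E\big\langle q_j(z_j),X-\mathbb E[X|y_t]\big\rangle=\sum_j\mathbb E\langle q_j(z_j),\Delta_{j,t}\rangle.$$

Integrate over $t$, divide by two, and apply Cauchy–Schwarz jointly over $j$, $t$ and the probability space. This gives (6).

**Local-entropy step.** Let

$$\Lambda_S=\ln\int e^{\tau F_S}d\pi,\qquad\rho_S=e^{\tau F_S-\Lambda_S}\pi,\qquad Q_{S,v}=e^{-H_S-F_S(v)}P_v.$$

For fixed $w$, let $\bar H(w)=\mathbb E_SH_S(w)$. Define $\bar F,\bar\Lambda,\bar\rho,\bar Q_v$ by the same formulas with $\bar H$ in place of $H_S$. The map $H\mapsto F(v)$ is convex, and $F\mapsto\Lambda$ is convex and increasing. Hence $\mathbb E\Lambda_S\ge\bar\Lambda$.

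Under the joint law of $(S,v,w)$, put

$$g=\mathbb E[\bar H(w)-H_S(w)],\qquad u=\mathbb E[F_S(v)-\bar F(v)].$$

Computing the log-density ratios gives

$$I(S;v)\le\mathbb E\,\mathrm{KL}(\rho_S\|\bar\rho)\le\tau u,\qquad I(S;w|v)\le\mathbb E\,\mathrm{KL}(Q_{S,v}\|\bar Q_v)=g-u.$$

It follows that $0\le u\le g$, and so

$$I(S;v)\le\tau g,\qquad I(S;v,w)\le\max\{1,\tau\}\,g.\tag{7}$$

The $j$th summand of $g$ compares the mean of $f_j(w,z_j)$ under the product of the marginals with its mean under the joint law. Pinsker's inequality therefore gives

$$g\le\eta\sum_j\sqrt{I(z_j;w)/2}\le\eta\Big(\frac m2\sum_jI(z_j;y)\Big)^{1/2}.$$

Together with (7), this proves (6).

**Composition.** Conditionally on $y_{<k}$, the sample has some law and step $k$ has fixed parameters, so (6) applies. By Cauchy–Schwarz and the chain rule,

$$I(S;Y)=\sum_kI(S;y_k|y_{<k})\le\Big(\sum_k\mathbb Ee_k\Big)^{1/2}\Big(\sum_j\sum_kI(z_j;y_k|y_{<k})\Big)^{1/2}.$$

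A second use of the chain rule yields (2).

Each step has finite information, and $I(z_j;y)\le I(S;y)$. Thus (6) gives $I(S;y)\le m\,\mathbb Ee$, and so $I(S;Y)\le m\mathcal E<\infty$. For $\zeta=0$, (2) and (5) give $I(S;Y)^2\le T\mathcal E\,I(S;Y)$, which proves the second claim. ∎

**The remark on adaptive queries.** Add $\mathcal N(0,s^2)$ noise to each empirical mean. The energy is at most $k/(2ms^2)$. For a fixed query, (1) and Hoeffding's lemma show that the sampling error $D$ is sub-Gaussian with variance proxy $T/(4m)$. Hence $\mathbb Ee^{mD^2/T}\le\sqrt2$. As in Russo and Zou [2016], DV gives

$$\mathbb ED^2\le\frac Tm\big(I(S;Y)+\ln\sqrt2\big)$$

for each adaptive query. Choosing $s^2=T\sqrt k/m$ yields $s^2+\mathbb ED^2\le2T\sqrt k/m$.

### A.3 Proof of Theorem 5

Fix $\nu$ and a task. Write $\mathbb E'$ and $I'$ for expectation and information when $S\sim\mathbb P'$. Note that $p\,\mathbb E'X\le\mathbb EX$ for $X\ge0$.

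**Step 1: information in the prior.** We show that

$$p\,I'(S;Y)\le C+pc.\tag{8}$$

In case (a), the energy under $\mathbb P'$ is at most $\mathcal E/p$. Write $I=I'(S;Y)<\infty$. By (2) and (5),

$$I\le\sqrt{(T\mathcal E/p)(I+c)}\le\tfrac12\big(T\mathcal E/p+I+c\big),$$

which is (8).

Interleaved messages add at most $\sum_l\ln M_l$ to the chain rule for $I$, and add nonnegative terms to the chain rule for each $I'(z_j;Y)$. The right side above then increases by $\sum_l\ln M_l$. This gives (8) with the value of $C$ stated in the second remark after Theorem 5.

In case (b), $p=1$, and independence gives $I(S;Y)\le\sum_jI(z_j;Y|z_{-j})$. Given $(Y,z_{-j})$, the log-density $\phi$ of $z_j$ with respect to $\mathcal D$ has oscillation at most $\epsilon$. Its divergence from $\mathcal D$ is therefore

$$\int_0^1t\,\mathrm{Var}_t(\phi)\,dt\le\epsilon^2/8,$$

where the variance is under the law proportional to $e^{t\phi}\mathcal D$. This again gives (8).

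**Step 2: one task.** Abbreviate $L=\mathcal L(Q,\mathcal D)$ and $\widehat L=\widehat{\mathcal L}(Q,S)$. Set

$$\kappa=\beta(1-\lambda_t/2),\qquad G=\frac{\beta\widehat L+\mathrm{KL}(Q\|P)}{\kappa},\qquad J=\mathbf 1\{G\le1\}.$$

Draw $W\sim Q$ if $J=1$. Otherwise let $W=\perp$, a new hypothesis with zero loss everywhere. Conditionally on $Y$, the reference law $\frac12P+\frac12\delta_\perp$ gives

$$I'(S;W)\le I'(S;Y)+\mathbb E'[J\,\mathrm{KL}(Q\|P)]+\ln2.$$

We now argue one observation at a time, as in Bu et al. [2020]. By DV and (4),

$$\lambda_t(1-\lambda_t/2)\,\mathcal L(W,\mathcal D)\le\lambda_t\mathbb E'[\ell(W,z_j)|W]+\mathrm{KL}(\mathrm{Law}(z_j|W)\|\mathcal D).$$

Take expectations, sum over $j$, divide by $T$ and apply (5):

$$\kappa\,\mathbb E'[JL]\le\beta\,\mathbb E'[J\widehat L]+I'(S;W)+c\le\kappa\,\mathbb E'[JG]+I'(S;Y)+c+\ln2.$$

Since $L\le1$, we have $L\le JL+1-J$ and $\mathbb EL\le p\,\mathbb E'L+\zeta$. Consequently,

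$$\mathbb EL\le\mathbb E\min\{G,1\}+\frac{p\,I'(S;Y)+pc+\ln2}{\kappa}+\zeta.\tag{9}$$

We have $pc\le1/e$ and $2/e+\ln2<3/2$. By (8), the numerator is at most $C+3/2$.

**Step 3: the environment.** Let $g_i(\nu)\in[0,1]$ be the value of $\min\{G,1\}$ on task $i$. These are i.i.d. random functions, with mean $\bar g(\nu)$. By (4),

$$\mathbb E\exp\Big(n\alpha\,\bar g(\nu)-\lambda_e\sum_ig_i(\nu)\Big)\le1.$$

Integrate over $\mathcal P$, then apply Markov's inequality and DV. With probability at least $1-\delta$, for all $\mathcal Q$,

$$\mathbb E_{\mathcal Q}\bar g\le\frac{\frac1n\sum_i\mathbb E_{\mathcal Q}g_i}{1-\lambda_e/2}+\frac{\mathrm{KL}(\mathcal Q\|\mathcal P)+\ln(1/\delta)}{n\alpha}.$$

Average (9) over the new task and $\nu\sim\mathcal Q$, and insert this inequality. Using $\min\{G,1\}\le G$ and $\lambda\beta=(1-\lambda_e/2)\kappa\le\kappa$ gives (3). ∎

### A.4 Proof of Corollary 6

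Part (i) follows from (3) and the identity

$$\beta\widehat{\mathcal L}(Q^\star,S)+\mathrm{KL}(Q^\star\|P)=-F_\beta(P,S).$$

For part (ii), take $Y=v$. Inequality (9) holds for any mechanism. Apply (7) under $\mathbb P'$ with $H_S=\beta\widehat{\mathcal L}(\cdot,S)$. Since $H_S\ge0$ and $\bar H\le\beta\mathcal L(\cdot,\mathcal D)/p$,

$$p\,I'(S;v)\le\tau\beta\,\mathbb E'L\le\tau\beta(\mathbb EL+\zeta).$$

As $\tau\beta/\kappa=\tau'<1$, inequality (9) gives

$$(1-\tau')\,\mathbb EL\le\mathbb E\min\{G,1\}+\frac{3}{2\kappa}+2\zeta.$$

Step 3 completes the proof. ∎

### A.5 Proof of Theorem 7

Write $R=\mathbb E\mathcal L(h,\mathcal D)$ and $\widehat R=\mathbb E\widehat{\mathcal L}(h,S)$. Let $n\to\infty$ in the definition of validity, use the law of large numbers, and then let $\lambda_e\to0$. This gives

$$C^*\ge\frac mT\big[\lambda_t(1-\lambda_t/2)R-\lambda_t\widehat R\big].$$

When $R>\widehat R$, the choice $\lambda_t=(R-\widehat R)/R$ yields

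$$C^*\ge\frac{m(R-\widehat R)^2}{2TR}.\tag{10}$$

**Part (i).** The idea of using an error-correcting code against privacy comes from Rogers et al. [2016]. Our code is a space of band-limited signals. Let $k=m/4$ and

$$z_j=k^{-1/2}\sum_{l=1}^k\Big(a_l\cos\frac{2\pi lj}{m}+b_l\sin\frac{2\pi lj}{m}\Big),$$

with independent standard normal coefficients. The sequence is stationary, with $z_j\sim\mathcal N(0,1)$. The $2k$ sine and cosine vectors are orthogonal and have squared norm $m/2$. The covariance therefore has norm $2$, and the task is $(2,0)$-Hölder.

Let $V$ be the span of these vectors. A nonzero trigonometric polynomial of degree at most $k$ has at most $2k$ zeros per period. Hence distinct elements of $V$ have Hamming distance $d_H\ge m/2$.

Partition $\mathbb R$ into $2m$ intervals of equal Gaussian mass. A hypothesis $h$ is a union of intervals, and $\ell(h,z)=\mathbf 1\{z\in h\}$. Let $\pi_0$ include each interval independently with probability $\theta=1-e^{-\epsilon/16}\ge\epsilon/17$. For every $S\in\mathbb R^m$, define

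$$U(h,S)=\max\big\{(m/4-d_H(S,x))_+:\ x\in V,\ \text{no coordinate of }x\text{ lies in }h\big\},$$

with $\max\emptyset=0$. Replacing one observation changes $U$ by at most one. Drawing $h$ with probability proportional to $\pi_0(h)e^{\epsilon U(h,S)/2}$ is therefore $\epsilon$-DP.

For $S\in V$, the score is $m/4$ if $h$ avoids the sample and zero otherwise. Under $\pi_0$, avoidance has probability at least $e^{-m\epsilon/16}$. The mechanism thus meets the sample with probability at most $e^{m\epsilon/16}e^{-m\epsilon/8}$, so $\widehat R\le e^{-m\epsilon/16}$.

At least half of the intervals contain no observation, and each of these is still included with probability $\theta$. Hence $R\ge\theta/2\ge\epsilon/34$. Under the stated condition, $\widehat R\le R/2$, and (10) gives $C^*\ge mR/16\ge m\epsilon/544$.

**Part (ii).** Draw $u_1,\dots,u_{m/T}$ independently and uniformly from $\{1,\dots,N\}$, and repeat each $T$ times. By Example 1, the task is $(T,0)$-Hölder. Set $a=\sqrt{2\mathcal E/m}$, so that $Ta\le1$. Release

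$$y=a\sum_j\mathbf e_{z_j}+\xi\in\mathbb R^N,$$

where $\mathbf e_z$ is the $z$th basis vector. This step has energy $\mathcal E$. Take $h=y$ and $\ell(y,z)=\mathbf 1\{y(z)\le0\}$.

Let $z'$ be a fresh uniform point. As $N\to\infty$, the probability of any collision among $z',u_1,\dots,u_{m/T}$ tends to zero. The laws of $y(u_1)$ and $y(z')$ therefore converge in total variation to $\mathcal N(Ta,1)$ and $\mathcal N(0,1)$. Thus $R\to1/2$ and

$$R-\widehat R\to\Pr\{0<\mathcal N(0,1)\le Ta\}\ge0.34\,Ta.$$

The right side of (10) tends to a limit of at least $0.34^2mTa^2>T\mathcal E/5$, which proves the first claim for large $N$.

Finally, independence of the $u_i$ and data processing give

$$I(S;y)\ge\frac mT\,I(u_1;y)\ge\frac mT\,\mathrm{KL}\big(\mathrm{Law}(y(u_1))\,\|\,\mathrm{Law}(y(z'))\big).$$

By lower semicontinuity of KL, the limit inferior is at least $(m/T)(Ta)^2/2=T\mathcal E$. Theorem 4 supplies the matching upper bound. ∎
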